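\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{model}[thm]{Model}
\newtheorem{example}[thm]{Example}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\SD}{\mathrm{DISJ}}

\title{Topology Dependent Bounds for FAQs Beyond Bounded Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of rounds that a synchronous network $G$ needs to evaluate a Boolean Conjunctive Query (BCQ) or a single-semiring Functional Aggregate Query (FAQ). The relations have at most $N\ge |V(G)|^2$ tuples and are assigned to the players in the worst possible way. Langberg, Li, Mani Jayaraman and Rudra [PODS 2019] gave tight bounds for queries of constant degeneracy $d$ and constant arity $r$, and left a gap of $\tilde O(d^2r^2)$ in general. We remove the dependence on degeneracy.

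Let $\mu$ count the maximal hyperedges that remain after deleting the bound variables that occur in only one hyperedge, and let $\lambda$ be the minimum cut between the players. We give a deterministic protocol with $O(\mu N/\lambda)$ rounds. We then prove matching lower bounds for every query hypergraph and every topology, over the Boolean semiring and any other semiring in which sums of ones are nonzero, with domains of size between $N^2$ and $N^{O(1)}$. For constant arity and every $N$ above a constant, the protocol is optimal up to polylogarithmic factors, even among randomized protocols. For arbitrary arity and $N\ge(4r\mu)^{8r^2}$, it is optimal up to a factor of the message length. When the arity is constant and $N$ is this large, it is optimal up to a constant factor among deterministic protocols. We also settle the clique problem that Langberg et al.\ identified as the bottleneck: for all $N\ge 9$, the two-party $n$-clique query requires $\Omega(n^2N)$ bits.
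\end{abstract}

\section{Introduction}

We consider Functional Aggregate Queries~\cite{faq} over a single commutative semiring, in the network model of Chattopadhyay et al.~\cite{crr,cllr}. A query consists of a multi-hypergraph $\cH=(\cV,\cE)$ whose hyperedges have size at most $r$, and a set $\cF\subseteq\cV$ of \emph{free} variables. The other variables are \emph{bound}. Every variable occurs in some hyperedge and ranges over $[D]$. Each $e\in\cE$ comes with a semiring-valued function $f_e$ on $[D]^e$, given as a list of at most $N$ nonzero entries. The task is to compute
\[
\phi(\mathbf x)=\sum_{\mathbf y\in[D]^{\cV}:\ \mathbf y_{\cF}=\mathbf x}\ \prod_{e\in\cE}f_e(\mathbf y_e)\qquad\text{for all }\mathbf x\in[D]^{\cF}.
\]
The Boolean semiring with $\cF=\emptyset$ gives BCQ, and the nonnegative reals give marginals in graphical models. The functions are stored at a set $K$ of players in a network $G=(V,E)$. We want to minimize the number of communication rounds until a designated player knows $\phi$.

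Langberg, Li, Mani Jayaraman and Rudra~\cite{llmr} asked for bounds that are tight for every $\cH$ and every $G$. Their upper and lower bounds match up to logarithmic factors when $\cH$ has constant degeneracy and constant arity. For degeneracy $d$, the gap is $\tilde O(d)$ on simple graphs and $\tilde O(d^2r^2)$ on hypergraphs \cite[Theorems 4.1, 5.1 and 5.2]{llmr}. We know of no later improvement.

\subsection{Why is degeneracy an obstacle?}

The lower bounds of~\cite{llmr} place independent instances of set disjointness on separate variables or on vertex-disjoint cycles of $\cH$. They therefore grow at most like $|\cV|\cdot N$, while the input can have $|\cE|\cdot N$ tuples. The difference is already visible when $\cH$ is the $n$-clique and $G$ is a single edge. There the known bounds were $\Omega(nN)$ and $O(n^2N)$, and closing this gap is posed as an open problem in \cite[Appendix B]{llmr}. To go further, many hard instances have to share the same variables.

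\subsection{Summary of Our Contributions}

The round complexity turns out to be governed by one easily computed number. Delete every bound variable that occurs in only one hyperedge, and let $\mu$ be the number of distinct maximal hyperedges that remain. Let $\lambda$ be the size of a minimum cut of $G$ separating $K$, and let $B=\Theta(r\log D)$ be the message length. As in~\cite{llmr}, we assume $N\ge|V|^2$ and take the worst-case assignment of functions to players.

\paragraph{Upper Bounds.} For every assignment and every set of free variables, $O(\mu N/\lambda)$ rounds suffice. The protocol is a simple variant of the star protocol of~\cite{llmr}.

\paragraph{Lower Bounds.} Our main contribution is to show that this protocol is essentially optimal for all hypergraphs, in the regimes listed in Table~\ref{tab}. No bound in the table depends on the degeneracy. The set of free variables is also arbitrary, whereas~\cite{llmr} requires it to lie in the core of $\cH$. The factor $B$ appears where an upper bound in messages is compared with a lower bound in bits.

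\begin{table}[h]
\centering\small
\begin{tabular}{l|c|l|c|c|c}
\hline
Query & $r$ & Conditions & Protocols & Gap & Ref\\
\hline
BCQ, clique & $2$ & $N\ge 9$ & randomized & $O(B)$ & Ex.~\ref{ex:clique}\\
FAQ & $O(1)$ & $N\ge 32^r$ & randomized & $B\log^{O(1)}(2\mu)$ & Thm~\ref{thm:const}\\
FAQ & any & $N\ge N_0$ & randomized & $O(B)$ & Thm~\ref{thm:any}\\
FAQ & $O(1)$ & $N\ge N_0$, $N^2\le D\le N^{O(1)}$ & deterministic & $O(1)$ & Cor.~\ref{cor}\\
FAQ over $\F$ & any & $N\ge N_0$, $\cH$ connected, $\log|\F|=\Theta(B)$ & randomized & $O(1)$ & Cor.~\ref{cor}\\
\hline
\end{tabular}
\caption{The gap between our lower bounds and $O(\mu N/\lambda)$, for arbitrary $G$. Here $N_0=(4r\mu)^{8r^2}$, and $D\ge N$ throughout. In rows 2--4, sums of ones in the semiring must be nonzero. In the last row, $\F$ is a finite field.}
\label{tab}
\end{table}

Two cases remain outside our results. We do not treat FAQs that mix different aggregates, and we do not close the gap when $r$ is unbounded and $N<N_0$. In the latter case $\mu N/\lambda$ is not always the right answer (Example~\ref{ex:small}).

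\section{Our Model and Overview of Our Results}

\subsection{Our Model}

We use the model of~\cite{llmr}.

\begin{model}
The network $G=(V,E)$ is a connected simple graph with $N\ge|V|^2$, and $K\subseteq V$ contains at least two players. Each function is stored in full at one player. A player may store several functions or none. All nodes know $G$, $\cH$, $\cF$ and the assignment, and local computation is free. In one round, each link carries one \emph{word} of $B=\Theta(r\log D)$ bits in each direction. For the upper bound we assume that a word can hold a tuple and a semiring value, which is automatic for BCQ.
\end{model}

We write $\cD$ for the number of rounds needed by deterministic protocols under the worst assignment. We write $\cR\le\cD$ for the same quantity for public-coin protocols with error at most $1/3$. A semiring is \emph{nonvanishing} if every nonempty sum $\mathbf 1+\dots+\mathbf 1$ is nonzero. The Boolean, real, nonnegative real and tropical semirings are nonvanishing.

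\subsection{The Parameter $\mu$}

\begin{defn}
A variable is \emph{private} if it is bound and belongs to exactly one hyperedge. Let $e^\circ$ be the set of non-private variables of $e$. Then $\mu=\mu(\cH,\cF)$ is the number of distinct nonempty inclusion-maximal sets among the $e^\circ$, $e\in\cE$.
\end{defn}

Private variables are deleted once, and not repeatedly as in the GYO reduction. Suppose that $\cF=\emptyset$ and $\cH$ is a connected simple graph with at least two edges. Then $\mu=1$ if $\cH$ is a star, and otherwise $\mu$ is the number of edges not incident to a leaf. If $\mu=0$, the query is a product of locally computable scalars, so we assume $\mu\ge1$.

\subsection{Overview of the Lower Bounds}

For $X,Y\subseteq[s]$, let $\SD_s(X,Y)=1$ if $X\cap Y\ne\emptyset$, and $0$ otherwise. We begin with the clique.

\begin{example}\label{ex:clique}
Let $\cH$ be the $n$-clique with $n\ge3$, and let $D\ge N\ge9$. Put $h=\lfloor n/3\rfloor$ and choose distinct variables $a_j,b_j,u_j$ for $j\in[h]$. Each $u_i$ is a bit, each $a_j$ and $b_j$ lies in $\{-,*,+\}$, and all other variables are constant. Require $b_j=a_j$, $a_1\ne +$ and $a_h\ne -$, and require each pair $(a_j,a_{j+1})$ to be one of
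\[
(-,-),\quad(-,*),\quad(*,+),\quad(+,+).
\]
These constraints select exactly one index $j$ with $a_j=b_j=*$, and any index can be selected.

Alice holds the edges $a_ju_i$ and imposes ``if $a_j=*$ then $u_i\in X_{ji}$'', where $X_{ji}\subseteq\{0,1\}$. Bob holds all other edges, and on $b_ju_i$ he imposes ``if $b_j=*$ then $u_i\in Y_{ji}$''. Every relation has at most $9$ tuples, and the query equals $\bigvee_j\bigwedge_i\SD_2(X_{ji},Y_{ji})$.

Now take the union of $\lfloor N/9\rfloor$ such instances over disjoint sets of values. Since $\cH$ is connected, the new query is the OR of these instances. This is a read-once formula of constant depth on $\Omega(n^2N)$ inputs. By Theorem~\ref{thm:jkr} below, Alice and Bob need $\Omega(n^2N)$ bits, even with randomness.
\end{example}

A general hypergraph offers no such convenient wiring, and we give two ways to find a substitute.

The first way (Section~\ref{sec:const}) keeps the alphabet constant. We cut $\cH$ into highly connected pieces. Inside a piece, disjoint connected dominating sets carry an address to all variables, and the address determines which hyperedges are switched on.

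The second way (Section~\ref{sec:any}) loses only a constant factor in bits, but needs larger $N$. We spread the coordinates of an element $z\in[q]^t$ over $t$ connected sets of variables. A hyperedge that meets all $t$ sets can store a subset of $[q]^t$. Any other hyperedge needs only $q^{t-1}$ tuples to keep the copies of the coordinates consistent. Using a minimal triangulation, we find $\mu/10$ such systems of sets so that no hyperedge sees all the coordinates of two different systems.

\section{Preliminaries and Notation}

Logarithms are to base $2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless $r=O(1)$ is assumed, and $\tilde\Theta$ hides factors polylogarithmic in $N$ and $\mu$.

\paragraph{Existing Results.} Let $\ST(G,K,\Delta)$ be the maximum number of edge-disjoint trees in $G$ that contain $K$ and have diameter at most $\Delta$.

\begin{thm}[Lau~\cite{lau}]\label{thm:lau}
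$\ST(G,K,|V|)=\Omega(\lambda)$.
\end{thm}

A \emph{connected dominating set} of a graph is a connected set of vertices that contains, or is adjacent to, every vertex.

\begin{thm}[Censor-Hillel, Ghaffari and Kuhn {\cite[Theorem 1.2]{cgk}}]\label{thm:cds}
A $\kappa$-vertex-connected graph on $n$ vertices has $\Omega(\kappa/\log^5n)$ disjoint connected dominating sets.
\end{thm}

\begin{thm}[Jayram, Kopparty and Raghavendra~\cite{jkr}; see also~\cite{ls}]\label{thm:jkr}
Take an AND-OR tree of depth $h$ with $m$ leaves. Replace leaf $i$ by $x_i\wedge y_i$ if it feeds an OR gate, and by $x_i\vee y_i$ if it feeds an AND gate. If Alice holds $x$ and Bob holds $y$, then the randomized communication complexity of the resulting function is at least $m/2^{O(h\log h)}$.
\end{thm}

We use the theorem for read-once AND-OR formulas of constant depth over independent blocks $\SD_s$ with $s\ge2$. It gives a lower bound linear in the total length of the blocks.

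\paragraph{Query Hypergraph.} The \emph{normal form} $\cH^\circ$ has no free variables. Its hyperedges are the nonempty sets $e^\circ$, with multiplicity, together with one \emph{auxiliary} hyperedge $\{v\}$ for each $v\in\cF$. Let $M$ contain one non-auxiliary hyperedge for each maximal set, so that $|M|=\mu$. Then:
\begin{itemize}
\item every variable of $\cH^\circ$ lies in at least two hyperedges;
\item every hyperedge is contained in a member of $M$;
\item no member of $M$ is contained in another.
\end{itemize}
The \emph{primal graph} $\Gamma$ joins two variables of $\cH^\circ$ if they lie in a common hyperedge. A set of variables is \emph{connected} if it induces a connected subgraph of $\Gamma$. A \emph{split} gives Alice a subset of $M$ and gives Bob all other hyperedges of $\cH^\circ$.

\paragraph{Network Topology.} The topology enters our lower bounds only through the usual cut simulation.

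\begin{lemma}\label{lem:cut}
Suppose that the query can be computed in $T$ rounds under every assignment. Then for every split there is a two-party protocol with $2\lambda BT$ bits, and the same error, after which Bob knows the value of the query on $\cH^\circ$.
\end{lemma}

\begin{proof}
Extend each non-auxiliary function to $\cH$ by giving its private variables one fixed value. A hyperedge with $e^\circ=\emptyset$ gets a single tuple of value $\mathbf 1$. Fix a minimum cut separating $K$. Put Alice's functions at a player on the side opposite to the designated player, and put all other non-auxiliary functions at the designated player. Alice and Bob simulate the two sides with $2\lambda B$ bits per round. Bob learns $\phi$, multiplies it by his auxiliary functions, and sums over the free variables.
\end{proof}

If all functions take values in $\{\mathbf 0,\mathbf 1\}$, the value of the query is a sum of ones, with one term for each satisfying assignment. Over a nonvanishing semiring, it therefore suffices to prove two-party lower bounds for BCQ on $\cH^\circ$. This BCQ is the AND of the queries on the components of $\Gamma$, and $\mu$ is additive over the components.

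\section{$\cH$ has Constant Arity}\label{sec:const}

Let $L=\lceil\log(4r\mu)\rceil$. The following theorem holds for every $r$, and is tight when $r$ is constant.

\begin{thm}\label{thm:const}
For all $\cH$, $\cF$, $G$ and $K$, and every commutative semiring,
\begin{equation}\label{eq:ub}
\cD=O\left(\min_{\Delta\in[|V|]}\left(\frac{\mu N}{\ST(G,K,\Delta)}+\Delta\right)\right)=O\left(\frac{\mu N}{\lambda}\right).
\end{equation}
If the semiring is nonvanishing and $D\ge N\ge32^r$, then
\begin{equation}\label{eq:lb}
\cR\ge\frac{\mu N}{\lambda B\,(rL)^{O(r)}}.
\end{equation}
In particular, if also $r=O(1)$ and $D\le N^{O(1)}$, then $\cD$ and $\cR$ are both $\tilde\Theta(\mu N/\lambda)$.
\end{thm}

\subsection{Upper Bound}

Each player first sums out the private variables of its functions. By distributivity this preserves $\phi$, and each function still has at most $N$ nonzero entries. Attach every function of positive arity to a member of $M$ that contains its variables, with the members of $M$ attached to themselves.

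Fix $\ST=\ST(G,K,\Delta)\ge1$ edge-disjoint trees, rooted at the designated player. A list of $O(\mu N)$ words can be divided evenly among the trees and pipelined up or down in $O(\mu N/\ST+\Delta)$ rounds. We use three such passes.
\begin{enumerate}
\item The supports of the $\mu$ functions in $M$, each padded to $N$ tuples, are sent to the root.
\item The root sends these tuples to all players.
\item For each $e\in M$ and each listed tuple of $e$, every player multiplies the values that its own functions attached to $e$ take on that tuple. These local products are multiplied together on the way to the root. One extra word carries the product of the functions of arity zero.
\end{enumerate}
The product of the functions attached to $e$ vanishes outside the listed tuples. So the root now knows the product of all the functions, and can compute $\phi$. This proves the first bound in~\eqref{eq:ub}. The second follows from Theorem~\ref{thm:lau} and $|V|\le N/\lambda$.

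\subsection{Lower Bound}

We write $a\gtrsim a'$ for $a\ge a'/(rL)^{O(r)}$. Until the last step we work in one component of $\cH^\circ$, and $\Gamma$ and $M$ refer to that component. It has $n\le r\mu\le2^{L}/4$ variables. By Theorem~\ref{thm:cds}, we can fix $\kappa=O(L^6)$, with $\kappa\ge2$, so that every $\kappa$-connected subgraph of $\Gamma$ has $L$ disjoint connected dominating sets.

\subsubsection{Highly connected pieces}

\begin{lemma}\label{lem:pieces}
The vertices of any $n$-vertex graph can be partitioned into \emph{pieces} $W$, with associated vertex sets $S_W$ of size at most $\kappa\log n$, so that the following holds. Each piece is a single vertex or induces a $\kappa$-connected graph. For every nonempty clique $e$, some piece $W$ satisfies $e\cap W\ne\emptyset$ and $e\subseteq W\cup S_W$.
\end{lemma}

\begin{proof}
We use induction on $n$. If $n=1$ or the graph is $\kappa$-connected, take one piece. Otherwise there is a nonempty set $A$ with $|A|\le n/2$ that has fewer than $\kappa$ neighbors outside $A$. Indeed, if $n\le\kappa$ we can take one vertex, and if $n>\kappa$ we can take a smallest component left by a separator of size less than $\kappa$.

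Apply induction to the graphs induced by $A$ and by its complement. For each piece $W\subseteq A$, add the outside neighbors of $A$ to $S_W$. Then $|S_W|\le\kappa\log(n/2)+\kappa$. A clique that avoids $A$ is handled by the second call. A clique $e$ that meets $A$ lies within $A$ and its neighbors, so it is handled by the first call applied to $e\cap A$.
\end{proof}

Apply the lemma to $\Gamma$, and assign each member of $M$ to one piece as in the lemma. Let $M_W$ be the set assigned to $W$. We ignore the pieces with $M_W=\emptyset$.

\subsubsection{Addressing the hyperedges of a piece}

\begin{lemma}\label{lem:address}
A piece $W$ can be partitioned into \emph{cells}, each of which is a single vertex or a path on $L$ vertices (a \emph{long} cell), so that the following objects exist: an integer $0\le b<L$, a partial assignment $\pi_v$ to $b$ address bits for each long cell $v$, a set $U$ of cells, and distinct hyperedges $e(u,\alpha)\in M_W$ for $u\in U$ and $\alpha\in\{0,1\}^b$. They satisfy:
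\begin{enumerate}
\item[(i)] $e(u,\alpha)$ meets $u$;
\item[(ii)] the union of the $\pi_v$, over the long cells $v$ of $W$ that meet $e(u,\alpha)$, is exactly $\alpha$;
\item[(iii)] $|U|\,2^b\gtrsim|M_W|$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Signatures.} Let the long cells be a maximal family of disjoint $L$-vertex paths in $\Gamma[W]$, and let $W'$ be the set of remaining vertices. In a depth-first search forest of $\Gamma[W']$, every vertex has fewer than $L$ ancestors, and every clique lies on one branch.

The \emph{signature} of $e\in M_W$ is $(u,v_1,\dots,v_p)$, where $v_1,\dots,v_p$ are the distinct long cells that meet $e$. The cell $u$ is the deepest vertex of $e\cap W'$ if this set is nonempty, and $u=v_1$ otherwise. A signature confines $e$ to the union of $S_W$, the cells $v_j$, and (in the first case) $u$ and its ancestors. This union has at most $(\kappa+r+1)L$ vertices. Hence at most $((\kappa+r+1)L)^r$ members of $M_W$ share a signature.

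Keep one hyperedge per signature, and keep only the most frequent value of $p\in\{0,\dots,r\}$. If $p\ge1$, give each long cell an independent uniform \emph{position} in $[p]$. Keep the signatures in which $v_j$ has position $j$ for all $j$. Each survives with probability $p^{-p}$. For some outcome we are left with a set $\Sigma$ of signatures with $|\Sigma|\gtrsim|M_W|$.

\emph{Regularization.} Suppose $p\ge1$. Let $c_\delta$ be the number of prefixes $(u,v_1,\dots,v_{p-1})$ that have at least $\delta$ extensions in $\Sigma$. Since $\sum_{\delta=1}^n c_\delta=|\Sigma|$ and $\sum_{\delta=1}^n1/\delta\le L$, some $\delta_p$ satisfies $\delta_pc_{\delta_p}\ge|\Sigma|/L$. Keep these $c_{\delta_p}$ prefixes, with exactly $\delta_p$ extensions each, and repeat the argument on the set of kept prefixes. After $p$ steps we have a set $U$ of first entries. Every surviving prefix $(u,v_1,\dots,v_{j-1})$ has exactly $\delta_j$ choices for $v_j$, and
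\[
|U|\,\delta_1\cdots\delta_p\ge|\Sigma|/L^p .
\]
If $p=0$, we take $U=\Sigma$.

\emph{Addresses.} Let $b_j\ge0$ be the largest integer with $2^{b_j}\le\max(1,\delta_j/L)$, so that $2^{b_j}\ge\delta_j/(2L)$. The address consists of $p$ blocks, of lengths $b_1,\dots,b_p$. Its length $b$ satisfies $2^b\le\mu<2^L$. For each long cell $v$ of position $j$, let $\pi_v$ be an independent uniform assignment to block $j$. (If $p=0$, all $\pi_v$ are empty.)

Fix a surviving prefix $(u,v_1,\dots,v_{j-1})$ and a value of block $j$. The probability that none of the $\delta_j$ choices for $v_j$ receives this value is at most $\exp(-L)$, and it is $0$ if $b_j=0$. For each $j$ there are at most $\mu$ such events, and $r\mu\exp(-L)<1$. So for some outcome none of them occurs.

Given $u$ and $\alpha$, we can now choose $v_1,\dots,v_p$ in turn to spell out the blocks of $\alpha$. Let $e(u,\alpha)$ be the hyperedge with this signature. Its signature determines $(u,\alpha)$, so these hyperedges are distinct. Properties (i) and (ii) hold by construction, and $|U|2^b\ge|\Sigma|/(2L^2)^p$ gives (iii).
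\end{proof}

\subsubsection{A hard instance over a constant alphabet}

\begin{lemma}\label{lem:csp}
There is a split, and a family of BCQ instances with five bits per variable, on which the query computes a read-once AND-OR formula of depth at most three over $\gtrsim|M|$ independent blocks $\SD_2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:address} to every piece. There are two cases.

\emph{Case 1: the pieces with $b=0$ hold at least half of $M$.} For these pieces $|W|\ge|U|\gtrsim|M_W|$, so $n\gtrsim|M|$. We proceed as in~\cite{llmr}. The graph $\Gamma$ has average degree at most $r^2|M|/n$. By Tur\'an's theorem it has an independent set $I$ with $|I|\gtrsim|M|$. For each $v\in I$, give Alice one member of $M$ that contains $v$. No hyperedge contains two vertices of $I$, so Bob holds another hyperedge that contains $v$. Let $v$ be a bit, which Alice restricts to $X_v$ and Bob restricts to $Y_v$. The query is $\bigwedge_{v\in I}\SD_2(X_v,Y_v)$.

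\emph{Case 2: the pieces with $b\ge1$ hold at least half of $M$.} Fix such a piece $W$. By (ii) it contains a long cell, so it is $\kappa$-connected. Let $Q_1,\dots,Q_{b-1}$ be disjoint connected dominating sets of $\Gamma[W]$. Give each variable five bits, named $\mathsf{bus}$, $\mathsf{test}$, $\mathsf{in}$, $\mathsf{out}$ and $\mathsf{active}$. We first impose constraints that do not depend on the inputs. Each involves one variable or two adjacent variables, so it can be included in the relation of some hyperedge.
\begin{itemize}
\item Adjacent variables of $Q_h$ have equal $\mathsf{bus}$ bits. Call their common value $\beta_h$, and let $\beta=(\beta_1,\dots,\beta_{b-1})$.
\item Consecutive variables of a long cell have equal $\mathsf{test}$ bits and equal $\mathsf{active}$ bits. Write $\tau_u$ for the $\mathsf{test}$ bit of a cell $u$.
\item Let $v=(x_1,\dots,x_L)$ be a long cell. Require $\mathsf{in}(x_1)=1$, $\mathsf{in}(x_{h+1})=\mathsf{out}(x_h)$ and $\mathsf{active}(x_L)=\mathsf{out}(x_L)$. If $h<b$ and $\pi_v$ fixes bit $h$ to a value different from $\beta_h$, require $\mathsf{out}(x_h)=0$. Otherwise require $\mathsf{out}(x_h)=\mathsf{in}(x_h)$. Here $\beta_h$ is read from a fixed vertex of $Q_h$ that is equal or adjacent to $x_h$.
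\end{itemize}
Every choice of $\beta$ and of the bits $\tau_u$ extends to a solution of these constraints. In every solution, a long cell $v$ is active exactly when $\pi_v$ is consistent with $\beta$. The last address bit is not examined.

For $u\in U$ and $\gamma\in\{0,1\}^{b-1}$, give $e(u,\gamma0)$ to Alice and $e(u,\gamma1)$ to Bob. On her hyperedge, Alice imposes
\[
\text{``if all long cells of $W$ that meet this hyperedge are active, then $\tau_u\in X_{u,\gamma}$''.}
\]
Bob does the same on his, with $Y_{u,\gamma}$. By (i), each of these hyperedges sees all the bits that its constraint mentions. By (ii), the premise holds exactly when $\beta=\gamma$. The constraints of $W$ are therefore satisfiable if and only if
\[
\bigvee_{\gamma\in\{0,1\}^{b-1}}\ \bigwedge_{u\in U}\SD_2(X_{u,\gamma},Y_{u,\gamma})=1 .
\]
Different pieces constrain disjoint sets of variables and store their inputs in disjoint sets of hyperedges. So the whole query is the AND of these formulas. By (iii), it has $\gtrsim|M|$ blocks.
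\end{proof}

\begin{proof}[Proof of~\eqref{eq:lb}]
The relations in Lemma~\ref{lem:csp} have at most $32^r$ tuples. In each component, take $\lfloor N/32^r\rfloor$ independent instances with the same split. Tag every value with the index of its instance, and take the union of the relations on each hyperedge. Each relation now has at most $N$ tuples, and each variable uses at most $N\le D$ values.

In a solution, adjacent variables carry the same tag, and hence so do all variables of a component. The query on a component is thus the OR of its instances. Taking the AND over the components, we obtain a read-once formula of constant depth over $\gtrsim\mu N$ blocks $\SD_2$. Theorem~\ref{thm:jkr} and Lemma~\ref{lem:cut} give~\eqref{eq:lb}.
\end{proof}

\section{Hypergraphs $\cH$ of Arbitrary Arity}\label{sec:any}

When $N$ is larger, the factor $(rL)^{O(r)}$ can be removed altogether.

\begin{thm}\label{thm:any}
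Let $D\ge N\ge(4r\mu)^{8r^2}$. The following hold for all $\cH$, $\cF$, $G$ and $K$, with absolute constants.
\begin{enumerate}
\item[(a)] Over a nonvanishing semiring, $\cR=\Omega\left(\dfrac{\mu N}{\lambda B}\right)$.
\item[(b)] Over a nonvanishing semiring, if $D\ge N^2$, then $\cD=\Omega\left(\dfrac{\mu N\log N}{r^2\lambda B}\right)$.
\item[(c)] Over a finite field $\F$, if $\cH$ is connected, then $\cR=\Omega\left(\dfrac{\mu N\log|\F|}{\lambda B}\right)$.
\end{enumerate}
\end{thm}

Together with~\eqref{eq:ub} and $B=\Theta(r\log D)$, this gives bounds with no logarithmic slack.

\begin{cor}\label{cor}
Let $D\ge N\ge(4r\mu)^{8r^2}$. Over a nonvanishing semiring, if $r=O(1)$ and $N^2\le D\le N^{O(1)}$, then $\cD=\Theta(\mu N/\lambda)$. Over a finite field with $\log|\F|=\Theta(B)$, if $\cH$ is connected, then $\cD$ and $\cR$ are both $\Theta(\mu N/\lambda)$ for every arity.
\end{cor}

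The proof of Theorem~\ref{thm:any} rests on a packing lemma for the following objects.

\begin{defn}
A \emph{gadget} consists of a hyperedge $e\in M$, a different hyperedge $e'$ of $\cH^\circ$, and connected sets $P_1,\dots,P_t$ that each meet both $e$ and $e'$. The sets may overlap. The gadget \emph{covers} every hyperedge that meets all of $P_1,\dots,P_t$. In particular, it covers $e$ and $e'$.
\end{defn}

\begin{lemma}\label{lem:pack}
If $\Gamma$ is connected, there are at least $\mu/10$ gadgets, each with $t\le2r^2$, such that no hyperedge is covered by two of them.
\end{lemma}

\subsection{Background}

A graph is \emph{chordal} if it has no induced cycle of length at least four. In a chordal graph, every minimal separator of two nonadjacent vertices is a clique~\cite{dirac}. The maximal cliques of a connected chordal graph can be arranged as the nodes of a \emph{clique tree}, in which the nodes containing any given vertex form a subtree~\cite{gavril}.

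Let $\Gamma^*$ be a chordal supergraph of $\Gamma$ on the same vertices, with an inclusion-minimal edge set. The next lemma follows from the known theory of minimal triangulations~\cite{rtl,ps}. We include a short proof.

\begin{lemma}\label{lem:tri}
\begin{enumerate}
\item[(i)] If $S$ is a clique of $\Gamma^*$, then the components of $\Gamma-S$ and of $\Gamma^*-S$ have the same vertex sets.
\item[(ii)] Let $x,x'$ be equal or adjacent in $\Gamma^*$. There are two connected sets of $\Gamma$, both containing $x$ and $x'$, such that every hyperedge that avoids $x$ and $x'$ misses one of the two sets.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Delete from $\Gamma^*$ all edges between different components of $\Gamma-S$. The result contains $\Gamma$. It is obtained by gluing induced subgraphs of $\Gamma^*$ along the clique $S$, so it is chordal. By minimality, no edge was deleted.

(ii) If $x,x'$ are equal or adjacent in $\Gamma$, take $\{x,x'\}$ twice. Otherwise, by minimality, deleting the edge $xx'$ from $\Gamma^*$ creates an induced cycle of length at least four. In $\Gamma^*$ the only chord of this cycle is $xx'$, so both arcs between $x$ and $x'$ have length two. Thus $x$ and $x'$ have common neighbors $a,a'$ that are nonadjacent in $\Gamma^*$.

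Let $S$ be a minimal separator of $a$ and $a'$ in $\Gamma^*$. It is a clique, and it contains $x$ and $x'$. Let $A$ and $A'$ be the components of $\Gamma^*-S$ that contain $a$ and $a'$. By (i) they are connected in $\Gamma$. The vertex $x$ has a $\Gamma$-neighbor in $A$. Otherwise $A$ would be a component of $\Gamma-(S\setminus\{x\})$ but not of $\Gamma^*-(S\setminus\{x\})$, contrary to (i). By symmetry, each of $x,x'$ has a $\Gamma$-neighbor in each of $A,A'$. So $A\cup\{x,x'\}$ and $A'\cup\{x,x'\}$ are connected in $\Gamma$. No hyperedge meets both $A$ and $A'$.
\end{proof}

\subsection{Packing Gadgets}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Call the maximal cliques of $\Gamma^*$ \emph{bags}. Choose a clique tree with as many leaves as possible, and let $\ell$ be its number of leaves. A tree with one node has one leaf. For each hyperedge $e$, the bags that contain $e$ form a nonempty subtree $T_e$. We build three families of gadgets, each with the required disjointness, and show that one of them is large.

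\emph{Family 1: pairs in a common bag.} Take a maximal collection of disjoint pairs $\{e,e'\}\subseteq M$ such that $e$ and $e'$ lie in a common bag. Let $a$ be the number of pairs. For each pair, take the two sets of Lemma~\ref{lem:tri}(ii) for every $x\in e$ and $x'\in e'$. This is a gadget with at most $2r^2$ sets.

Any other $f\in M$ contains neither $e$ nor $e'$. So it avoids some $x\in e$ and some $x'\in e'$, and it is not covered. Thus no member of $M$ is covered twice. The same follows for all hyperedges, because a gadget that covers a hyperedge also covers every member of $M$ containing it.

\emph{Family 2: leaves.} Every leaf bag has a variable $v$ that lies in no other bag. Choose $e\in M$ containing $v$ and another hyperedge $e'$ containing $v$, and take the single set $\{v\}$. A covered hyperedge lies in this leaf bag and in no other bag. This gives $\ell$ gadgets, and no hyperedge is covered by two of them.

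\emph{Family 3: pairs along a path.} Call a bag \emph{plain} if it has degree two in the tree and is not adjacent to a leaf. There are at most $3\ell$ other bags, since there are $\ell$ leaves, at most $\ell$ neighbors of leaves, and at most $\ell$ bags of degree three or more. The plain bags form paths. Replacing each path by an edge gives a tree on the other bags, so there are at most $3\ell$ such paths.

The $\mu-2a$ members of $M$ that are unpaired in Family 1 have pairwise disjoint subtrees $T_e$. At most $3\ell$ of these subtrees contain a bag that is not plain. The others are disjoint intervals on the paths. Pair off consecutive intervals along each path, leaving at most one per path. If $c$ is the number of pairs obtained, then
\begin{equation}\label{eq:count}
\mu\le2a+2c+6\ell .
\end{equation}
The \emph{span} of a pair $\{e,e'\}$ is the shortest interval containing $T_e$ and $T_{e'}$. The spans are pairwise disjoint. So it suffices to construct, for each pair, a gadget whose covered hyperedges lie only in bags of its span.

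Let the span be $C_1,\dots,C_j$, and let $C_0$ and $C_{j+1}$ be the bags adjacent to its two ends. We claim that
\begin{equation}\label{eq:shift}
C_{i-1}\cap C_i\not\subseteq C_{i+1}\qquad(1\le i\le j).
\end{equation}
Otherwise, replace the tree edge $C_{i-1}C_i$ by $C_{i-1}C_{i+1}$. The result is again a clique tree, and $C_i$ has become a leaf. The only other degree that changes is that of $C_{i+1}$, which was not a leaf because $C_i$ is plain. This contradicts the choice of the tree.

The sets $C_i\setminus C_{j+1}$, for $1\le i\le j$, are nonempty cliques of $\Gamma^*$. Consecutive ones intersect. Indeed, by~\eqref{eq:shift} some variable lies in $(C_{i-1}\cap C_i)\setminus C_{i+1}$, and by the subtree property it is not in $C_{j+1}$. So all these sets lie in one component $P$ of $\Gamma^*-C_{j+1}$. By Lemma~\ref{lem:tri}(i), $P$ is connected in $\Gamma$. It meets $e$ and $e'$, since each of them lies in a bag of the span but not in $C_{j+1}$. The bags that meet $P$ form a subtree that contains the span and excludes $C_{j+1}$.

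By symmetry there is a connected set $P'$, meeting $e$ and $e'$, whose subtree of bags contains the span and excludes $C_0$. All bags of the span have degree two, so the two subtrees intersect exactly in the span. Hence $(e,e';P,P')$ is the desired gadget.

By~\eqref{eq:count}, one of $a$, $\ell$ and $c$ is at least $\mu/10$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Set
\[
t=2r^2,\qquad s=\lfloor N/2\rfloor,\qquad \rho=\left(\frac{N}{2\mu}\right)^{1/(t-1)},\qquad q=\lfloor\rho\rfloor .
\]
Then $\mu q^{t-1}\le N/2$ and $q^t\le N^2/4$. The hypothesis $N\ge(4r\mu)^{4t}$ gives $\rho\ge t$, and therefore
\begin{equation}\label{eq:q}
q^t\ge(1-1/t)^t\rho^t\ge\frac{N^{1+1/t}}{(4\mu)^2}\ge N^{1+1/(2t)} .
\end{equation}

\emph{The embedding.} Fix a component of $\cH^\circ$ and apply Lemma~\ref{lem:pack} to it. Let $p$ be the number of gadgets, and write gadget $g\in[p]$ as $(e_g,e'_g;P^g_1,\dots,P^g_t)$, repeating sets so that there are exactly $t$. The hyperedges $e_g\in M$ are distinct, so $p\le\mu$. The values of $p$, summed over all components, add up to at least $\mu/10$. Alice holds the hyperedges $e_g$. Bob holds all others, including every $e'_g$.

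For $z\in[q]^t$, let $\sigma_{g,z}$ be the assignment that gives each variable $v$ the value
\[
\bigl(g,\ (z_i)_{i:\,v\in P^g_i}\bigr).
\]
If $g$ covers $f$, then the restriction $\sigma_{g,z}|_f$ determines $z$. Otherwise, this restriction takes at most $q^{t-1}$ values as $z$ varies.

Fix a universe $Z\subseteq[q]^t$. For each $g$, let Alice have a set $X_g\subseteq Z$ and Bob a set $Y_g\subseteq Z$, both of size at most $s$. The relation on $f$ consists of the tuples $\sigma_{g,z}|_f$, where $g\in[p]$ and
\[
z\in\begin{cases}
X_g&\text{if }f=e_g,\\
Y_g&\text{if $g$ covers $f$ and }f\ne e_g,\\
Z&\text{if $g$ does not cover $f$.}
\end{cases}
\]
Each hyperedge is covered at most once. So both players can write down their relations, and each relation has at most $s+\mu q^{t-1}\le N$ tuples. A variable lies in all the sets of at most one gadget, so it uses at most $|Z|+N/2$ values.

In any solution, all variables of the component carry the same tag $g$. Since $P_i^g$ is connected, its variables agree on $z_i$. The solution is therefore $\sigma_{g,z}$ for some $z$, and the relations on $e_g$ and $e'_g$ force $z\in X_g\cap Y_g$. Conversely, each such pair $(g,z)$ gives a solution. Thus
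\begin{equation}\label{eq:sol}
\text{the solutions correspond bijectively to the pairs $(g,z)$ with $z\in X_g\cap Y_g$.}
\end{equation}
By Lemma~\ref{lem:cut}, it remains to prove three two-party lower bounds.

\emph{(a)} Take $|Z|=s$, which is possible by~\eqref{eq:q}. Then $D\ge N$ suffices. By~\eqref{eq:sol}, the query is the AND, over the components, of independent blocks $\SD_{ps}$. Their total length is at least $\mu s/10$, so Theorem~\ref{thm:jkr} gives $\Omega(\mu N)$ bits.

\emph{(b)} Take $Z=[q]^t$. Then $D\ge N^2$ suffices. We use the standard rank argument for sparse disjointness (see~\cite{kn}). Let $\mathbf A$ be the real matrix indexed by the subsets of $Z$ of size at most $s$, with
\[
\mathbf A[X,Y]=\mathbf 1[X\cap Y=\emptyset]=\sum_{I\subseteq X\cap Y}(-1)^{|I|}.
\]
This identity writes $\mathbf A$ as the product of the inclusion matrix, a diagonal matrix of signs, and the transpose of the inclusion matrix. The inclusion matrix is unitriangular, so $\mathbf A$ is nonsingular. Its order exceeds $\binom{q^t}{s}$.

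By~\eqref{eq:sol}, the communication matrix of a component is the all-ones matrix minus $\mathbf A^{\otimes p}$. By~\eqref{eq:q}, its rank is at least
\[
\binom{q^t}{s}^p\ge(q^t/s)^{sp}\ge N^{sp/(2t)} .
\]
The matrix of the whole query is the tensor product of these matrices. The logarithm of its rank is $\Omega(\mu N\log N/r^2)$, and this bounds the deterministic communication from below.

\emph{(c)} Since $\cH$ is connected, so is $\Gamma$. Take $X_g=Y_g=Z$ with $|Z|=s$. Alice gives the tuple $\sigma_{g,z}|_{e_g}$ the value $x_{g,z}\in\F$, and Bob gives $\sigma_{g,z}|_{e'_g}$ the value $y_{g,z}\in\F$. All other tuples have value $1$. By~\eqref{eq:sol}, the query is the inner product $\langle x,y\rangle$ in dimension $m=ps=\Omega(\mu N)$.

We finish with the usual discrepancy argument~\cite{cg}. Suppose that a $c$-bit protocol lets Bob output $o=\langle x,y\rangle$ with probability at least $2/3$. Fix its coins so that this holds for uniform $x$ and $y$. For a nontrivial additive character $\chi$ of $\F$, we get
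\[
\left|\mathbb E\,\chi(\langle x,y\rangle-o)\right|\ge\tfrac23-\tfrac13=\tfrac13 .
\]
Each transcript corresponds to a rectangle on which $o$ depends only on $y$. The matrix $(\chi(\langle x,y\rangle))_{x,y}$ has orthogonal rows, so its spectral norm is $|\F|^{m/2}$. Hence each transcript contributes at most $|\F|^{-m/2}$ in absolute value to the expectation. It follows that $2^c\ge|\F|^{m/2}/3$, and so $c=\Omega(\mu N\log|\F|)$.
\end{proof}

Theorem~\ref{thm:any} needs a lower bound on $N$ that is at least exponential in $r$.

\begin{example}\label{ex:small}
Let $\cH$ consist of all $r$-subsets of $[2r]$, with $r\ge2$, so that $\mu=\binom{2r}{r}$. Broadcasting the relations on two complementary hyperedges leaves at most $N^2$ candidate solutions. The players can test all of them with one more pass up the Steiner trees. So BCQ takes $O(N^2/\lambda)$ rounds. For $D=N=2^r$, this is smaller than $\mu N/(\lambda B)$ by a factor of $2^{\Omega(r)}$.
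\end{example}

\section{Related Work}

\paragraph{Computation on General Topologies.} Topology dependent bounds were developed for total communication in~\cite{crr} and for rounds in~\cite{cllr}. Our upper bound uses the Steiner tree pipelining of~\cite{cllr}, and it applies the star protocol of~\cite{llmr} to all members of $M$ at once. The lower bounds of~\cite{llmr} reduce from TRIBES~\cite{jks}. Their independent set construction is our Case 1 in Lemma~\ref{lem:csp}. Our choice of a clique tree with many leaves is in the spirit of their internal-node-width. Hu, Koutris and Blanas~\cite{hkb} and Hu and Koutris~\cite{hk} study intersections, cartesian products, sorting and binary joins on tree networks, with bounds that depend on the initial placement of the data.

\paragraph{Embeddings into Hypergraphs.} Representing a variable by a connected set of vertices is the basis of the conditional time lower bounds of Marx~\cite{marx} and of Fan, Koutris and Zhao~\cite{fkz}. Those embeddings minimize the load on the worst hyperedge. We instead need many embeddings whose fully loaded hyperedges are disjoint. Computing an OR through a disjoint union of instances is familiar from kernelization lower bounds~\cite{bdfh}.

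\paragraph{Communication and Constraint Satisfaction.} Quadratic two-party lower bounds over constant domains are known for problems such as $3$-coloring~\cite{ckp}, and Example~\ref{ex:clique} for constant $N$ is a bound of that kind. Sharma and Velusamy~\cite{sv} characterize the one-pass streaming space of satisfiability through the non-redundancy of the constraint language. In those works the language is fixed and the input chooses the scopes of the constraints. Here an arbitrary hypergraph of scopes is fixed, the input chooses the relations, and the bound must also be linear in $N$.

\section{Future Work}

\begin{itemize}
\item Determine the round complexity when $r$ is unbounded and $N$ is small. By Example~\ref{ex:small}, the answer involves more than $\mu$.
\item Reduce the polylogarithmic loss in~\eqref{eq:lb}, or lower the threshold on $N$ in Theorem~\ref{thm:any}.
\item Find the right parameter for FAQs that mix different aggregates, where private variables cannot always be summed out first.
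\item Obtain tight bounds for each individual assignment of functions to players.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{faq} M. Abo Khamis, H. Q. Ngo and A. Rudra. FAQ: Questions asked frequently. In \emph{PODS}, 2016.
\bibitem{bdfh} H. L. Bodlaender, R. G. Downey, M. R. Fellows and D. Hermelin. On problems without polynomial kernels. \emph{J. Comput. Syst. Sci.}, 75(8), 2009.
\bibitem{cgk} K. Censor-Hillel, M. Ghaffari and F. Kuhn. A new perspective on vertex connectivity. In \emph{SODA}, 2014. arXiv:1304.4553.
\bibitem{ckp} K. Censor-Hillel, S. Khoury and A. Paz. Quadratic and near-quadratic lower bounds for the CONGEST model. In \emph{DISC}, 2017.
\bibitem{cllr} A. Chattopadhyay, M. Langberg, S. Li and A. Rudra. Tight network topology dependent bounds on rounds of communication. In \emph{SODA}, 2017. arXiv:1608.03313.
\bibitem{crr} A. Chattopadhyay, J. Radhakrishnan and A. Rudra. Topology matters in communication. In \emph{FOCS}, 2014.
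\bibitem{cg} B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM J. Comput.}, 17(2), 1988.
\bibitem{dirac} G. A. Dirac. On rigid circuit graphs. \emph{Abh. Math. Sem. Univ. Hamburg}, 25, 1961.
\bibitem{fkz} A. Z. Fan, P. Koutris and H. Zhao. The fine-grained complexity of Boolean conjunctive queries and sum-product problems. In \emph{ICALP}, 2023. arXiv:2304.14557.
\bibitem{gavril} F. Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. \emph{J. Combin. Theory Ser. B}, 16(1), 1974.
\bibitem{hk} X. Hu and P. Koutris. Topology-aware parallel joins. In \emph{PODS}, 2024.
\bibitem{hkb} X. Hu, P. Koutris and S. Blanas. Algorithms for a topology-aware massively parallel computation model. In \emph{PODS}, 2021. arXiv:2009.11463.
\bibitem{jkr} T. S. Jayram, S. Kopparty and P. Raghavendra. On the communication complexity of read-once $\mathrm{AC}^0$ formulae. In \emph{CCC}, 2009.
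\bibitem{jks} T. S. Jayram, R. Kumar and D. Sivakumar. Two applications of information complexity. In \emph{STOC}, 2003.
\bibitem{kn} E. Kushilevitz and N. Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{llmr} M. Langberg, S. Li, S. V. Mani Jayaraman and A. Rudra. Topology dependent bounds for FAQs. In \emph{PODS}, 2019. arXiv:2003.05575.
\bibitem{lau} L. C. Lau. An approximate max-Steiner-tree-packing min-Steiner-cut theorem. \emph{Combinatorica}, 27(1), 2007.
\bibitem{ls} N. Leonardos and M. Saks. Lower bounds on the randomized communication complexity of read-once functions. \emph{Comput. Complexity}, 19(2), 2010.
\bibitem{marx} D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. \emph{J. ACM}, 60(6), 2013.
\bibitem{ps} A. Parra and P. Scheffler. Characterizations and algorithmic applications of chordal graph embeddings. \emph{Discrete Appl. Math.}, 79, 1997.
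\bibitem{rtl} D. J. Rose, R. E. Tarjan and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. \emph{SIAM J. Comput.}, 5(2), 1976.
\bibitem{sv} A. Sharma and S. Velusamy. Characterizing streaming decidability of CSPs via non-redundancy. arXiv:2604.21922, 2026.
\end{thebibliography}

\end{document}
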